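\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bt}{\boldsymbol{\theta}}

\title{A short proof of the optimal smoothing factor of Vanka-based
Braess-Sarazin relaxation for the Stokes-Darcy Brinkman problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Y.~He on Vanka-based Braess-Sarazin
relaxation for the two-dimensional Stokes-Darcy Brinkman equations, discretized
by the marker and cell scheme on a uniform grid. For standard coarsening and an
exact Schur complement solve, the theorem states that the optimal smoothing
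factor of local Fourier analysis is $(3r+14)/(2r^2+21r+50)\le 7/25$, where
$r=h^2/\epsilon^2$, $h$ is the meshsize and $\epsilon$ is the physical
parameter. The task is to find the range of one eigenvalue over the high
frequencies. We obtain its maximum from the identity $(1-q)(1+q+q^2)=1-q^3$, and
its minimum from concavity in each variable, which leaves four corner values to
compare. The proof is self-contained, uses no derivatives, and treats all
$r\ge0$ at once.
\end{abstract}

\section{Introduction}

Discretizations of incompressible flow in porous media lead to saddle-point
systems whose character changes with the physical parameters. A multigrid method
for such systems needs a relaxation scheme that is effective in every regime,
and a closed formula for the smoothing factor is a direct way to show that a
scheme has this property.

We consider the Stokes-Darcy Brinkman equations in two dimensions,
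\begin{equation}\label{eq:SDB}
-\epsilon^2\Delta\boldsymbol{u}+\boldsymbol{u}+\nabla p=\boldsymbol{f},
\qquad \nabla\cdot\boldsymbol{u}=g,
\end{equation}
with $\epsilon>0$, discretized by the marker and cell (MAC) scheme \cite{HW} with
uniform meshsize $h$. He \cite{He} proposed to relax the discrete system by a
Braess-Sarazin iteration \cite{BS} in which the velocity block is treated by an
additive smoother of Vanka type \cite{Vanka}. The main result of that work
\cite[Theorem 3.3]{He} is a local Fourier analysis (LFA) of this scheme, for
standard coarsening and an exact Schur complement solve. It gives the optimal
smoothing factor and damping parameter as
\[
\mu_{\rm opt}=\frac{3r+14}{2r^2+21r+50}\le\frac{7}{25},\qquad
\omega_{\rm opt}=\frac{2r^2+20r+48}{2r^2+21r+50},\qquad r=\frac{h^2}{\epsilon^2}.
\]

The closest earlier analyses are the following. Greif and He \cite{GH} treated
the same Vanka smoother for the Poisson equation, which corresponds to $r=0$, by
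examining critical points and boundary values. He and Liu \cite{HL} gave its
stencil for complex shifts and estimated the smoothing factor for small shifts.
The proof in \cite{He} rests on the extreme values of a cubic polynomial in
$\cos\theta_1,\cos\theta_2$ over an L-shaped region
\cite[Theorems 3.1 and 3.2]{He}. There, the stationarity equations are reduced
to a quadratic, a discriminant computation excludes critical points for $r>0$,
and $r=0$ is referred to \cite{GH}. The boundary is then cut into six segments,
three up to symmetry, the axis of a parabola is located on each, and the
resulting candidates are compared and simplified. We know of no shorter proof in
the literature.

Our aim is to replace this calculation by two observations. In the variables
$\cos^2(\theta_1/2)$ and $\cos^2(\theta_2/2)$, the polynomial divided by its
value at the origin is at most $(1-q)(1+q+q^2)$ for some $q\ge0$, which gives
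the maximum. The polynomial is also concave in each variable, so its minimum over
a rectangle is attained at a corner. Concavity is used in \cite{He} along the
boundary segments; using it in the interior as well is what removes the case
analysis. The other ingredients are known, and we reprove them for completeness.
They are the quadratic-form expression for an additive Vanka symbol
\cite{FHM,GH}, tensor-product diagonalization \cite{LRT} (used for patch
smoothers in, e.g., \cite{WAK}), the eigenvalue structure of Braess-Sarazin
relaxation \cite{HM,He}, and the classical choice of a damping parameter by
balancing two extreme eigenvalues.

Section~\ref{sec:disc} defines the discretization and the relaxation scheme.
Section~\ref{sec:LFA} contains the whole proof. Section~\ref{sec:num} checks the
formulas against reported values, and Section~\ref{sec:con} concludes.

\section{Discretization and relaxation}\label{sec:disc}

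As usual in LFA, we work on an infinite grid. The MAC scheme places the pressure
at cell centers and each velocity component at the midpoints of the edges normal
to it. The discrete form of \eqref{eq:SDB} is
$\mathcal{K}\boldsymbol{x}=\boldsymbol{b}$, with
\[
\mathcal{K}=\begin{pmatrix}
L&0&(\partial_x)_{h/2}\\
0&L&(\partial_y)_{h/2}\\
-(\partial_x)_{h/2}&-(\partial_y)_{h/2}&0
\end{pmatrix},
\qquad
L=\gamma\begin{bmatrix}&-1&\\-1&4+r&-1\\&-1&\end{bmatrix}.
\]
Here $\gamma=\epsilon^2/h^2$, $r=h^2/\epsilon^2$, and
$(\partial_x)_{h/2}w(x,y)=\big(w(x+\frac h2,y)-w(x-\frac h2,y)\big)/h$, with
$(\partial_y)_{h/2}$ defined likewise. The analysis uses only $\gamma>0$ and
$r\ge0$. It therefore includes $r=0$, the Stokes equations.

A patch is a $2\times2$ block of neighboring unknowns of one velocity component.
Let $V_j$ be the restriction to the $j$-th patch. The patch matrix
$L_j=V_jLV_j^T$ is
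\begin{equation}\label{eq:Lj}
L_j=\gamma\big((4+r)I_4-J\otimes I_2-I_2\otimes J\big),\qquad
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\end{equation}
and the element-wise additive Vanka smoother is the sum over all patches
\[
M_e=\frac14\sum_jV_j^TL_j^{-1}V_j .
\]
Let $\mathcal{M}$ be obtained from $\mathcal{K}$ by replacing both blocks $L$
with $M_e^{-1}$. \emph{Vanka-based Braess-Sarazin relaxation} (V-BSR) \cite{He}
with damping parameter $\omega\in\mathbb{R}$, and its error operator, are
\[
\boldsymbol{x}^{k+1}=\boldsymbol{x}^k+\omega\mathcal{M}^{-1}
(\boldsymbol{b}-\mathcal{K}\boldsymbol{x}^k),
\qquad
\mathcal{S}=I-\omega\mathcal{M}^{-1}\mathcal{K}.
\]
Applying $\mathcal{M}^{-1}$ involves a Schur complement system for the pressure.
As in the smoothing analysis of \cite{He}, this system is solved exactly.

\section{Local Fourier analysis}\label{sec:LFA}

The symbol of a stencil operator is the factor by which it multiplies the
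Fourier mode $e^{i(\theta_1x+\theta_2y)/h}$. We mark symbols with a tilde and
take them blockwise for systems; see \cite{TOS}. For standard coarsening, the
high frequencies $\bt=(\theta_1,\theta_2)$ form the set
\[
T^{\rm H}=\left[-\tfrac\pi2,\tfrac{3\pi}2\right)^2\setminus
\left[-\tfrac\pi2,\tfrac\pi2\right)^2 .
\]

\begin{definition}
With $\rho$ denoting the spectral radius, the smoothing factor and the optimal
smoothing factor are
\[
\mu_{\rm loc}(\omega)=\max_{\bt\in T^{\rm H}}\rho\big(\widetilde{\mathcal S}(\bt)\big),
\qquad
\mu_{\rm opt}=\min_{\omega\in\mathbb R}\mu_{\rm loc}(\omega).
\]
\end{definition}

We use the variables
\[
s=\cos^2(\theta_1/2),\qquad t=\cos^2(\theta_2/2).
\]
Both lie in $[0,1]$, and if $\bt\in T^{\rm H}$, then $s\le\frac12$ or
$t\le\frac12$. We first compute the eigenvalues that determine $\mu_{\rm loc}$.

\begin{lemma}\label{lem:eig}
For $r\ge0$ and $\bt\in T^{\rm H}$, the eigenvalues of
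$\widetilde{\mathcal M}^{-1}\widetilde{\mathcal K}$ are $1$, $1$ and
\begin{equation}\label{eq:psi}
\psi(s,t)=\frac{8+r-4(s+t)}{6+r}
\left(1+\frac{2(s+t)}{4+r}+\frac{8st}{(2+r)(4+r)}\right).
\end{equation}
\end{lemma}

\begin{proof}
Each grid point occupies each of the four patch positions in exactly one patch.
Hence
\[
\widetilde M_e=\frac14\sum_{k,l\in\{0,1\}^2}(L_j^{-1})_{kl}\,e^{i\bt\cdot(l-k)}
=\phi^*L_j^{-1}\phi,\qquad
\phi=\frac1{\sqrt2}\begin{pmatrix}1\\e^{i\theta_1}\end{pmatrix}\otimes
\frac1{\sqrt2}\begin{pmatrix}1\\e^{i\theta_2}\end{pmatrix}.
\]
The matrix $J$ has orthonormal eigenvectors $(1,\pm1)^T/\sqrt2$ with eigenvalues
$\pm1$. In this basis, the coordinates of the first factor of $\phi$ have squared
moduli $|1\pm e^{i\theta_1}|^2/4$, that is, $s$ and $1-s$. For the second factor
they are $t$ and $1-t$. By \eqref{eq:Lj}, the tensor products of these
eigenvectors diagonalize $L_j/\gamma$, with eigenvalues $2+r,\,4+r,\,4+r,\,6+r$.
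Thus
\begin{align*}
\gamma\widetilde M_e
&=\frac{st}{2+r}+\frac{s(1-t)+(1-s)t}{4+r}+\frac{(1-s)(1-t)}{6+r}\\
&=\frac1{6+r}\left(1+\frac{2(s+t)}{4+r}+\frac{8st}{(2+r)(4+r)}\right)>0 .
\end{align*}
Since $\widetilde L=\gamma(4+r-2\cos\theta_1-2\cos\theta_2)=\gamma\big(8+r-4(s+t)\big)$,
we have $\widetilde M_e\widetilde L=\psi(s,t)$.

The discrete gradient has symbol
$\xi=\frac{2i}{h}\big(\sin\frac{\theta_1}2,\sin\frac{\theta_2}2\big)^T$, which is
nonzero on $T^{\rm H}$. Expanding a $3\times3$ determinant gives
\[
\det(z\widetilde{\mathcal M}-\widetilde{\mathcal K})
=\det\begin{pmatrix}(z\widetilde M_e^{-1}-\widetilde L)I_2&(z-1)\xi\\
(z-1)\xi^*&0\end{pmatrix}
=-\frac{|\xi|^2}{\widetilde M_e}\,(z-1)^2\big(z-\psi(s,t)\big).
\]
The leading coefficient is $\det\widetilde{\mathcal M}$ and is nonzero, so the
eigenvalues are the three roots.
\end{proof}

Next we find the extreme values of $\psi$. This step replaces Theorems 3.1 and
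3.2 of \cite{He}.

\begin{theorem}\label{thm:range}
For every $r\ge0$,
\[
\max_{\bt\in T^{\rm H}}\psi=d_1:=\frac{8+r}{6+r},\qquad
\min_{\bt\in T^{\rm H}}\psi=d_2:=\frac{3+r}{4+r}.
\]
The maximum is attained at $\bt=(\pi,\pi)$ and the minimum at $\bt=(\pi/2,0)$.
\end{theorem}

\begin{proof}
\emph{Maximum.} Put $q=2(s+t)/(4+r)\ge0$. From $8+r\le2(4+r)$, and from
$4st\le(s+t)^2$ together with $4+r\le2(2+r)$, we get
\[
\frac{4(s+t)}{8+r}\ge q,\qquad \frac{8st}{(2+r)(4+r)}\le q^2 .
\]
Both factors in \eqref{eq:psi} are nonnegative, so
\[
\psi(s,t)\le d_1(1-q)(1+q+q^2)=d_1(1-q^3)\le d_1 .
\]
Equality holds at $s=t=0$, that is, at $\bt=(\pi,\pi)\in T^{\rm H}$.

\emph{Minimum.} Since $\psi$ is symmetric, we may assume
$(s,t)\in[0,\frac12]\times[0,1]$. In either variable, with the other fixed,
\eqref{eq:psi} is a decreasing affine function times an increasing affine
function, and so is concave. Moving first $s$ and then $t$ to an endpoint, we see
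that $\psi(s,t)$ is at least the smallest of the four corner values
\[
\psi(0,0)=\frac{8+r}{6+r},\qquad \psi(0,1)=1,\qquad
\psi(\tfrac12,0)=\frac{5+r}{4+r},\qquad \psi(\tfrac12,1)=\frac{3+r}{4+r}.
\]
Only the last is below $1$. It equals $d_2$ and is attained at
$\bt=(\pi/2,0)\in T^{\rm H}$.
\end{proof}

The main theorem now follows by balancing $d_1$ and $d_2$.

\begin{theorem}[{\cite[Theorem 3.3]{He}}]\label{thm:main}
For every $r\ge0$, the optimal smoothing factor of the V-BSR scheme of
Section~\ref{sec:disc} under standard coarsening is
\[
\mu_{\rm opt}(r)=\frac{3r+14}{2r^2+21r+50}\le\frac7{25},
\]
and it is attained exactly when
\[
\omega=\omega_{\rm opt}(r)=\frac{2r^2+20r+48}{2r^2+21r+50}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:eig} and Theorem~\ref{thm:range}, the high-frequency
eigenvalues of $\widetilde{\mathcal M}^{-1}\widetilde{\mathcal K}$, including
$1$, lie in $[d_2,d_1]$, and both endpoints occur. As $|1-\omega\lambda|$ is
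convex in $\lambda$,
\begin{equation}\label{eq:mu}
\mu_{\rm loc}(\omega)=\max\{|1-\omega d_1|,\,|1-\omega d_2|\}.
\end{equation}
It follows that
\[
(d_1+d_2)\,\mu_{\rm loc}(\omega)\ge d_1(1-\omega d_2)+d_2(\omega d_1-1)=d_1-d_2 ,
\]
with equality exactly when $1-\omega d_2=\omega d_1-1$. Therefore
$\omega_{\rm opt}=2/(d_1+d_2)$ and $\mu_{\rm opt}=(d_1-d_2)/(d_1+d_2)$. The stated
formulas follow from
\[
d_1+d_2=\frac{2r^2+21r+50}{(4+r)(6+r)},\qquad
d_1-d_2=\frac{3r+14}{(4+r)(6+r)} .
\]
Finally, $d_1$ decreases and $d_2$ increases with $r$. Hence
$\mu_{\rm opt}=(1-d_2/d_1)/(1+d_2/d_1)$ decreases from $\mu_{\rm opt}(0)=7/25$.
\end{proof}

\begin{remark}
The last step also proves the monotonicity statement
\cite[Proposition 3.1]{He}. For the undamped scheme, \eqref{eq:mu} gives
$\mu_{\rm loc}(1)=\max\{\frac2{6+r},\frac1{4+r}\}=\frac{2}{6+r}\le\frac13$, as
found in \cite{He}. At $r=0$ we recover the values $\omega_{\rm opt}=24/25$ and
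$\mu_{\rm opt}=7/25$ of \cite{GH}.
\end{remark}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab:values} evaluates the formulas of Section~\ref{sec:LFA} at
$h=1/64$. The last two columns agree, to the three digits shown, with the
smoothing factors reported in \cite[Table 1]{He}. This comparison plays no part
in the proof. We have run no new multigrid experiments, and refer to \cite{He}
for two-grid and V-cycle results.

\begin{table}[ht]
\centering
\caption{Values of the closed formulas for $h=1/64$.}\label{tab:values}
\smallskip
\begin{tabular}{llccc}
\hline
$\epsilon$ & $r$ & $\omega_{\rm opt}$ & $\mu_{\rm opt}$ & $\mu_{\rm loc}(1)$\\
\hline
$1$      & $2^{-12}$ & 0.960 & 0.280 & 0.333\\
$2^{-2}$ & $2^{-8}$  & 0.960 & 0.280 & 0.333\\
$2^{-4}$ & $2^{-4}$  & 0.960 & 0.276 & 0.330\\
$2^{-6}$ & $1$       & 0.959 & 0.233 & 0.286\\
$2^{-8}$ & $16$      & 0.980 & 0.069 & 0.091\\
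\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

We have reproved He's formulas for the optimal LFA smoothing factor and damping
parameter of exact V-BSR on uniform two-dimensional MAC grids with standard
coarsening, for all $r\ge0$. The largest high-frequency eigenvalue is controlled
by a three-term geometric sum, and the smallest is one of four corner values.
These two facts take the place of the critical-point and boundary analysis, and
the case $r=0$ needs no separate treatment. Like the original theorem, the result
concerns the smoothing factor with an exact Schur complement solve; it makes no
claim about inexact solves or boundary effects.

\end{document}
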